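# Global Linear Convergence of Black-Box Variational Inference: Can Sticking the Landing Undo Mode Collapse?

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that black-box variational inference (BBVI) with the sticking-the-landing (STL) estimator converges globally on multimodal posteriors. Suppose the posterior is a mixture of $K$ distinct Gaussians, and projected stochastic gradient descent with a small fixed stepsize fits the weights, means, and full covariances of $K$ components. Then, from every initialization, the Kullback–Leibler divergence tends to zero almost surely at a linear rate. No quantitative separation of the modes, annealing, or added noise is needed. Exact gradient descent can remain collapsed on one mode forever, and with the standard estimator no nonincreasing stepsize schedule guarantees even a polynomial rate. The proof rests on an identity that holds for arbitrary posteriors: after an explicit change of the sampling distribution, the mean STL gradient satisfies a strong convexity inequality toward the global optimum. The resulting complexity is that of the strongly convex theory plus an explicit burn-in. The burn-in is exponential in the inverse stepsize, and we prove that this dependence is necessary.

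## 1 INTRODUCTION

The convergence theory of black-box variational inference (BBVI; Ranganath et al., 2014; Titsias and Lázaro-Gredilla, 2014) is now well developed for log-concave posteriors (Domke et al., 2023; Kim et al., 2023, 2026; Park et al., 2026). Within this theory, Kim et al. (2024) studied the sticking-the-landing estimator (STL; Roeder et al., 2017). Its variance vanishes when the approximation equals the posterior, and they used this to obtain a geometric, or "linear," rate with a fixed stepsize.

That result needs a strongly log-concave posterior lying in a location-scale family. With a Gaussian base distribution, the posterior must be Gaussian. Perfect specification is more plausible for expressive families such as mixtures, where the objective is nonconvex. The typical failure there is *mode collapse*: several components settle on one mode and leave others uncovered (Soletskyi et al., 2024). Existing analyses of mixtures are local, rely on annealing, or change the objective (Che et al., 2026; Fogliani et al., 2026; Tyurin, 2026).

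Kim et al. (2024, Theorem 2) also proved a lower bound: the second moment of the STL gradient is at least the Fisher–Hyvärinen divergence from the posterior. They read this as an obstacle to linear convergence under misspecification. For a nonconvex objective it suggests a benefit, since the noise should persist at every wrong solution and disappear only at the right one. Wojtowytsch (2023) showed that such noise can give global convergence if it is sufficiently spread out in parameter space. STL noise is not. For location mixtures it is bounded, and each sample moves a single component.

In this work, we show that STL noise nevertheless always contains a direction toward the global optimum. We identify the samples that produce this direction and bound how unlikely they are. To our knowledge, this gives the first global convergence guarantee for fixed-stepsize BBVI on general Gaussian mixture posteriors.

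**Contributions.** Appendix A lists the results and Appendix B discusses related work. All proofs are in Appendix C.

- **We find a hidden convexity in the STL estimator.** Under a tilted sampling distribution, its mean points toward the global optimum, whatever the posterior (Theorem 1).
- **We prove global linear convergence.** Under perfect specification and an identifiability condition, BBVI with STL converges linearly from every initialization (Theorem 2, Corollary 1). Mixtures of $K$ distinct Gaussians satisfy the condition (Proposition 1).
- **We cover misspecified and overparameterized families.** The iterates reach the noise floor of the convex theory around the *global* optimum in finite expected time (Theorems 2 and 3).
- **We show that the usual alternatives fail.** On one bimodal target, exact gradients never recover from mode collapse, and the standard estimator is limited to a polylogarithmic rate. The same target gives a lower bound on the burn-in of STL (Theorem 4).

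## 2 PRELIMINARIES

**Notation.** The symbol $\|\cdot\|$ is the Euclidean norm of a vector and the operator norm of a linear map. Matrix parameters are treated as vectors. We write $\log_+=\max(\log,0)$. Unspecified positive constants $c,c'$ may change between occurrences.

### 2.1 Variational Inference

Let $\pi$ be a positive density on $\mathbb R^d$, known up to a constant. We minimize
$$F(\lambda)=\mathrm{KL}(q_\lambda\|\pi)$$
over a compact convex set $\Lambda$ of diameter $R>0$. Up to a constant, $F$ is the negative evidence lower bound. BBVI with projected stochastic gradient descent (SGD) iterates
$$\lambda_{t+1}=\mathrm{proj}_\Lambda\big(\lambda_t-\gamma\, g(\lambda_t)\big),\tag{1}$$
where the gradient estimator $g$ uses fresh samples at each step.

Fix a global minimizer, with density $q_*$ and value $F_*$. Several parameters may represent $q_*$, so we set
$$Z=\{\lambda\in\Lambda:q_\lambda=q_*\},\qquad D(\lambda)=\mathrm{dist}(\lambda,Z)^2,\qquad D_t=D(\lambda_t).$$
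The family is *perfectly specified* if $q_*=\pi$.

**Assumption 1 (Posterior).** The function $\log\pi$ is $C^1$, and it and its gradient grow at most polynomially.

### 2.2 Variational Family

**Definition 1 (Latent Location Family).** For $\lambda=(\theta,\eta)$, draw independently
$$v\sim\rho_\theta(dv)\propto e^{\langle\theta,S(v)\rangle}\rho(dv),\qquad u\sim\varphi,$$
and set $z=\Psi(v)\eta+u$. Here $\rho$ is a probability measure, $S(v)$ is a vector, and $\Psi(v)$ is a linear map into $\mathbb R^d$. We write $p_\lambda$ for the law of $(v,z)$ and $q_\lambda$ for the density of $z$.

**Assumption 2 (Family).** We have $\|S\|\le1$ and $\int e^{c\|\Psi\|}d\rho<\infty$ for some $c>0$. The density $\varphi$ is positive, bounded, and $C^2$, has moments of all orders, and satisfies $\|\nabla^2\log\varphi\|\le L$.

Our main example is the following.

**Definition 2 (Gaussian Mixture Family).** Fix $\sigma>0$ and $0\le r\le d$. Let $v=(k,\xi)$, where $k\in\{1,\dots,K\}$ has probabilities $w=\mathrm{softmax}(\theta)$ and $\xi\sim\mathcal N(0,I_r)$ is independent of $k$. Thus $S(v)$ is the $k$th basis vector. With $\eta=(m_k,C_k)_{k\le K}$ and $u\sim\mathcal N(0,\sigma^2I)$, set
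$$z=m_k+C_k\xi+u,\qquad q_\lambda=\sum_{k=1}^K w_k\,\mathcal N\big(m_k,\ \sigma^2I+C_kC_k^\top\big).$$
On $\Lambda$, we require $\sum_k\theta_k=0$ and that each $C_k\in\mathbb R^{d\times r}$ is lower triangular with positive diagonal.

This is the factor parameterization of a covariance (Ong et al., 2018), with a fixed variance floor. Taking $r=d$ gives every covariance $\Sigma_k\succ\sigma^2I$, so every Gaussian mixture is covered when $\sigma$ is small and $\Lambda$ is large enough. Taking $r=0$ gives location mixtures.

### 2.3 Gradient Estimators

Write $h_\lambda=\log(q_\lambda/\pi)$, and let $\nabla h_\lambda$ denote its gradient in $z$.

**Definition 3 (STL Estimator).** Draw $B\ge2$ independent samples $(v_i,z_i)\sim p_\lambda$, and set $g=(g_\theta,g_\eta)$ with
$$g_\eta=\frac1B\sum_{i}\Psi(v_i)^\top\nabla h_\lambda(z_i),\qquad
g_\theta=\frac1{B(B-1)}\sum_{i<j}\big(h_\lambda(z_i)-h_\lambda(z_j)\big)\big(S(v_i)-S(v_j)\big).$$
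If $\Lambda$ fixes $\theta$, we drop $g_\theta$ and allow $B=1$.

The block $g_\eta$ is the path derivative of Roeder et al. (2017). The block $g_\theta$ is the sample covariance of $h_\lambda$ and $S$, the usual leave-one-out estimator for discrete variables (Kool et al., 2019; Richter et al., 2020). Both are unbiased, need no normalizing constant, and vanish identically when $q_\lambda=\pi$.

For mixtures, Roeder et al. instead draw one independent sample $z_k(\lambda)=m_k+C_k\xi_k+u_k$ per component. This gives the *stratified STL estimator*
$$g_{\mathrm{str}}(\lambda)=\nabla_\lambda\sum_k w_k(\theta)\,h_\nu\big(z_k(\lambda)\big)\Big|_{\nu=\lambda}.$$

The *standard estimator* does not stop the gradient through $\log q_\lambda$. For $B=1$ it is $g_{\mathrm{std}}=g+\nabla_\lambda\log q_\lambda(z)$, with $z$ held fixed in the last derivative. For location-scale families, this construction gives the closed-form entropy estimator.

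### 2.4 Quadratic Variance Condition

The analyses of Domke et al. (2023) and Kim et al. (2024) combine strong convexity with the quadratic variance (QV) condition:
$$\mathbb E\langle g(\lambda),\lambda-\lambda^*\rangle\ge\mu\|\lambda-\lambda^*\|^2,\qquad
\mathbb E\|g(\lambda)\|^2\le\alpha\|\lambda-\lambda^*\|^2+\beta .$$
The case $\beta=0$ is called interpolation. The first inequality fails at any spurious stationary point. We therefore ask for both inequalities under a different sampling distribution.

**Definition 4 (Tilted QV).** Let $P_\lambda$ be the law of the samples used by $g(\lambda)$. The estimator satisfies the *tilted QV condition* with constants $\mu,\alpha,\chi>0$ and $\beta\ge0$ if, for every $\lambda\in\Lambda$, there are a nearest point $\lambda^*\in Z$ and a law $Q$ for the samples such that
$$\mathbb E_Q\langle g(\lambda),\lambda-\lambda^*\rangle\ge\mu D(\lambda),\qquad
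\mathbb E_Q\|g(\lambda)\|^2\le\alpha D(\lambda)+\beta,\qquad
\mathrm{KL}(Q\|P_\lambda)\le\chi D(\lambda).$$

The law $Q$ appears only in the analysis. The algorithm always samples from $P_\lambda$.

## 3 MAIN RESULTS

### 3.1 Theoretical Analysis of the STL Estimator

Given $\lambda=(\theta,\eta)$ and $\lambda^*=(\theta^*,\eta^*)$, put $\lambda_s=(1-s)\lambda+s\lambda^*$. We tilt the sampling distribution by averaging along this segment:
$$\omega(s)=\int\rho_\theta^{1-s}\rho_{\theta^*}^{s},\qquad
\bar\omega=\int_0^1\omega(s)\,ds,\qquad
\bar p=\frac1{\bar\omega}\int_0^1\omega(s)\,p_{\lambda_s}\,ds,\qquad Q=\bar p^{\otimes B}.\tag{2}$$
Hölder's inequality gives $0<\bar\omega\le1$.

**Theorem 1 (Hidden Convexity of STL).** *Under Assumptions 1 and 2, for all $\lambda,\lambda^*\in\Lambda$, the STL estimator satisfies*
$$\mathbb E_Q\langle g(\lambda),\lambda-\lambda^*\rangle
=\frac{F(\lambda)-F(\lambda^*)+\mathrm{KL}(q_{\lambda^*}\|q_\lambda)}{\bar\omega}.$$
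*In particular, for $\lambda^*\in Z$ the left side is at least $F(\lambda)-F_*+\mathrm{KL}(q_*\|q_\lambda)$.*

*Proof.* See §C.2.

**Remark 1 (Comparison with Strong Convexity).** This is the first-order inequality of a strongly convex function, with the *forward* KL divergence in place of the squared distance. That divergence is large when $q_\lambda$ misses a mode. The KL objective satisfies such an identity in the space of measures (see, e.g., Aubin-Frankowski et al., 2022). Theorem 1 shows that STL carries it to parameter space.

The tilt has controlled variance and cost. Define
$$H=\tfrac12\max\Big(1,\ L\sup_{\lambda\in\Lambda}\big\|\mathbb E_{\rho_\theta}\Psi^\top\Psi\big\|\Big),\qquad
\|f\|_\Lambda^2=\sup_{\lambda\in\Lambda}\mathbb E_{p_\lambda}\big[\|\Psi(v)^\top\nabla f(z)\|^2+2f(z)^2\big].$$
For Gaussian mixtures, $H\le\frac12\max(1,\sigma^{-2})$.

**Lemma 1.** *Under Assumptions 1 and 2, $\mathrm{KL}(p_{\lambda'}\|p_\lambda)\le H\|\lambda'-\lambda\|^2$ on $\Lambda$. Moreover, there is $\alpha<\infty$ such that, whenever $\lambda^*\in Z$ is nearest to $\lambda$, the tilt (2) satisfies*
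$$\mathbb E_Q\|g(\lambda)\|^2\le\alpha D(\lambda)+\beta,\qquad \mathrm{KL}(Q\|P_\lambda)\le\chi D(\lambda),$$
*where $\beta=2\|\log(q_*/\pi)\|_\Lambda^2<\infty$ and $\chi=BH$.*

*Proof.* See §C.3.

The constant $\beta$ plays the role of the Fisher–Hyvärinen term of Kim et al. (2024). It is zero under perfect specification.

### 3.2 Identifiability

Strong log-concavity is replaced by the following condition, which concerns only the family and its member $q_*$.

**Assumption 3 (Identifiability).** There is $\mu>0$ such that $\mathrm{KL}(q_*\|q_\lambda)\ge\mu D(\lambda)$ on $\Lambda$.

This allows $F$ to have spurious local minima. By Theorem 1 and Lemma 1, Assumptions 1–3 imply that STL satisfies the tilted QV condition.

**Proposition 1.** *In the Gaussian mixture family, suppose the $K$ components of $q_*$ are pairwise distinct. Then $Z$ is finite and, for some $\mu>0$, both $\mathrm{KL}(q_*\|q_\lambda)$ and $\mathrm{KL}(q_\lambda\|q_*)$ are at least $\mu D(\lambda)$ on $\Lambda$.*

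*Proof.* See §C.4. This is a standard first-order identifiability argument (Teicher, 1963; Ho and Nguyen, 2016).

### 3.3 Non-Asymptotic Complexity of Black-Box Variational Inference

The next theorem transfers progress under $Q$ to the actual algorithm. Its key step is that, for $\beta=0$ and large enough $a$, the process $e^{-aD_t}$ is a submartingale on all of $\Lambda$.

**Theorem 2 (Global Complexity under Tilted QV).** *Suppose $g$ satisfies the tilted QV condition. Run (1) from any $\lambda_0\in\Lambda$ with $0<\gamma\le\min\{\mu/\alpha,\,1/(2\mu)\}$, and put*
$$a=\frac{2\chi}{\gamma\mu},\qquad
T(\epsilon)=\frac7{\gamma\mu}\Big(e^{aR^2}+\log_+\frac1{a\epsilon}\Big).$$

*(i) If $\epsilon>0$ and $\epsilon\ge4\gamma\beta/\mu$, the first time that $D_t\le\epsilon$ has expectation at most $T(\epsilon)$.*

*If $\beta=0$, the following also hold.*

*(ii) Almost surely, $\sup_t\,(1-\gamma\mu)^{-t}D_t<\infty$.*

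*(iii) For every $t$, $\ \mathbb ED_t\le R^2\big(1-\tfrac12\gamma\mu\, e^{-aR^2}\big)^t$.*

*(iv) For $0<\epsilon\le1/a$ and $\delta\in(0,1)$, with probability at least $1-\delta$ we have $D_t\le\epsilon$ for all $t\ge\lceil2T(\delta\epsilon/4)\rceil\,\lceil\log_2(2/\delta)\rceil$.*

*Proof.* See §C.5.

**Corollary 1 (Global Linear Convergence of BBVI with STL).** *Suppose Assumptions 1–3 hold and the family is perfectly specified. In particular, $\pi$ may be any mixture of $K$ distinct Gaussians in the family of Definition 2. Then, for every initialization and every fixed $0<\gamma\le\min\{\mu/\alpha,1/(2\mu)\}$,*
$$\mathrm{KL}(q_{\lambda_t}\|\pi)=O\big((1-\gamma\mu)^t\big)\quad\text{almost surely.}$$
*For $\epsilon,\delta\in(0,1)$, with probability at least $1-\delta$, the divergence stays below $\epsilon$ after*
$$O\left(\frac1{\gamma\mu}\left[\exp\Big(\frac{2BHR^2}{\gamma\mu}\Big)+\log\frac1{\epsilon\delta}\right]\log\frac2\delta\right)$$
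*iterations. The constant in the first bound is random, and that in the second is absolute.*

*Proof.* Data processing and Lemma 1 give $\mathrm{KL}(q_\lambda\|\pi)\le HD(\lambda)$. Apply Theorem 2(ii), and apply (iv) with accuracy $\min\{\epsilon/H,1/a\}$. ∎

**Remark 2 (Cost of Nonconvexity).** At $\gamma=\mu/\alpha$, the term depending on $\epsilon$ is $(\alpha/\mu^2)\log(1/\epsilon)$, as in the strongly convex theory. Nonconvexity adds a burn-in that does not depend on $\epsilon$. The burn-in can be very large, and we do not claim polynomial time.

**Remark 3 (Dimension Dependence).** For location mixtures with $\|\theta\|,\|m_k\|\le M$, all constants in Corollary 1 are unchanged when the target is embedded in any dimension $d\ge3K$. Indeed, each inequality defining $\mu$ or $\alpha$ involves at most three mixtures. Their means span at most $3K$ dimensions, and the problem is rotation invariant.

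The original mixture estimator of Roeder et al. has the same property, with less explicit constants.

**Proposition 2 (Stratified STL).** *Let $\pi$ be a mixture of $K$ distinct Gaussians in the family of Definition 2. Then $g_{\mathrm{str}}$ satisfies the tilted QV condition with $\beta=0$. It therefore converges globally and linearly for every sufficiently small fixed stepsize.*

*Proof.* See §C.6.

Without identifiability, for instance with too many components, we still obtain a global guarantee for the best iterate.

**Theorem 3 (Arbitrary Posteriors and Overparameterization).** *Under Assumptions 1 and 2 alone, run (1) with STL, any $\gamma>0$, and any initialization. If $\epsilon\ge\gamma(\alpha R^2+\beta)$, the first time that $F(\lambda_t)\le F_*+\epsilon$ has expectation at most*
$$\frac1{\chi R^2}\exp\Big(\frac{2\chi R^4}{\gamma\epsilon}\Big).$$

*Proof.* See §C.7.

**Remark 4 (Misspecification).** Theorems 2(i) and 3 bound a hitting time. When $\beta>0$, the iterates may later leave the neighborhood of the optimum. Since $\gamma$ must then shrink with $\epsilon$, these bounds grow exponentially in a power of $1/\epsilon$.

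### 3.4 Do we have to stick the landing?

Consider the smallest multimodal problem, with $d=1$ and $B=1$:
$$q_\lambda=\tfrac12\mathcal N(m_1,1)+\tfrac12\mathcal N(m_2,1),\qquad
\Lambda=[-2\Delta,2\Delta]^2,\qquad \pi=q_{(-\Delta,\Delta)}.\tag{3}$$
Corollary 1 applies to it.

**Theorem 4 (Lower Bounds).** *There are absolute constants $c,\Delta_0>0$ such that the following holds for (3) with $\Delta\ge\Delta_0$. Start from any $\lambda_0\in[\Delta/2,2\Delta]^2$, and use any deterministic stepsizes $1/32\ge\gamma_0\ge\gamma_1\ge\dots>0$.*

*(i) With exact gradients, $F(\lambda_t)\ge1/4$ for all $t$.*

*(ii) With STL,*
$$\mathbb P\big(F(\lambda_t)\ge1/4\text{ for all }t\le T\big)\ge1-4\sum_{t<T}e^{-c\Delta^2/\gamma_t}.$$

*(iii) With the standard estimator, $\ \mathbb P\big(F(\lambda_t)=o(1/\log^2t)\big)<1$.*

*Proof.* See §C.8.

**Remark 5 (Tightness).** By (ii), fixed-stepsize STL needs at least order $e^{c\Delta^2/\gamma}$ iterations here. The exponential dependence on $1/\gamma$ in Theorem 2 is therefore necessary.

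**Remark 6 (Variance Reduction Can Hurt).** Part (i) shows that removing all the variance destroys global convergence. Part (iii) shows that leaving variance at the optimum destroys the rate. STL avoids both failures.

## 4 DISCUSSIONS

**Comparing Estimators.** On log-concave posteriors, an estimator with smaller QV constants has a better guarantee. On multimodal posteriors this ranking can mislead, since the exact gradient has the smallest second moment and need not converge to the optimum. Definition 4 adds a constant $\chi$, which measures how unlikely the samples pointing to the optimum are. For STL, our value of $\chi$ grows linearly in the batch size.

**Limitations.** The proof uses independent additive noise and a sampler that is linear in $\eta$. It does not cover normalizing flows, or mixtures sampled as $m_k+C_k\xi$ with no variance floor. For overparameterized mixtures we control the best iterate only.

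**Conclusions.** With STL and a small fixed stepsize, mode collapse in a perfectly specified, identifiable mixture family is temporary. It can last exponentially long, but it ends almost surely, and convergence is then linear.

## A OVERVIEW OF THEOREMS

| Description | Result | Proof |
|---|---|---|
| Strong convexity identity for STL under a tilt | Theorem 1 | §C.2 |
| Variance and cost of the tilt | Lemma 1 | §C.3 |
| Identifiability of Gaussian mixtures | Proposition 1 | §C.4 |
| Global complexity and linear convergence | Theorem 2, Corollary 1 | §C.5, §3.3 |
| Stratified STL | Proposition 2 | §C.6 |
| Global guarantee without identifiability | Theorem 3 | §C.7 |
| Lower bounds | Theorem 4 | §C.8 |

## B RELATED WORKS

**Mixture Families.** Che et al. (2026) analyze a stochastic mixture iteration once it is sufficiently accurate, under a well-separated approximation. Wang et al. (2026) obtain local linear convergence for overparameterized mixtures. Tyurin (2026) proves global convergence of gradient descent for a different objective, the reverse Fisher divergence, using a random initialization on a large sphere. Fogliani et al. (2026) study how annealing reduces mode collapse. For the different task of sampling, Ge et al. (2018) give a polynomial-time tempering algorithm for mixtures with a common covariance. Our guarantees are slower, but they concern the unmodified KL objective, every initialization, and learned covariances.

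**Global Optimization by Noise.** Annealed SGD injects nondegenerate noise and lowers its temperature logarithmically (Gelfand and Mitter, 1991). Azizian et al. (2025) estimate the global convergence time of SGD by large deviations, assuming nondegenerate noise. The closest work is Wojtowytsch (2023), to whom we owe the idea that noise vanishing only at global minimizers can give almost sure linear convergence. He assumes that the noise is spread out, whereas Theorem 1 derives the needed direction from the estimator itself. Paying for a change of drift with relative entropy, as in §C.5, is a standard device (Dupuis and Ellis, 1997).

## C PROOFS

### C.1 Auxiliary Lemma

**Lemma 2.** *Under Assumption 2, there is a polynomial $J$ such that, for all $\lambda,\lambda'\in\Lambda$ and all $z$,*
$$|\log q_\lambda(z)|+\|\nabla\log q_\lambda(z)\|\le J(\|z\|),$$
$$\Big|\log\frac{q_\lambda}{q_{\lambda'}}(z)\Big|+\Big\|\nabla\log\frac{q_\lambda}{q_{\lambda'}}(z)\Big\|\le J(\|z\|)\,\|\lambda-\lambda'\|.$$
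*All moments of $\|\Psi(v)\|$ and $\|z\|$ under $p_\lambda$ are bounded uniformly on $\Lambda$.*

*Proof.* The last claim follows from $d\rho_\theta/d\rho\le e^{2\|\theta\|}$ and compactness.

Smoothness gives $\log\varphi(x)\ge-c(1+\|x\|^2)$. By Jensen's inequality,
$$-c'(1+\|z\|^2)\le\log q_\lambda(z)\le\log\sup\varphi .$$
The conditional law of $v$ given $z$ therefore has density at most $e^{c'(1+\|z\|^2)}$ with respect to $\rho$. Hence $\mathbb E[e^{c\|\Psi\|}\mid z]\le e^{c'(1+\|z\|^2)}$. Markov's inequality then bounds $\mathbb E[\|\Psi\|^n\mid z]$ by a constant times $(1+\|z\|^2)^n$, for each $n$.

The first derivatives of $\log q_\lambda(z)$ in $(\lambda,z)$ are conditional means of those of $\log p_\lambda(v,z)$. The mixed derivative is
$$\partial_\lambda\partial_z\log q_\lambda=\mathbb E[\partial_\lambda\partial_z\log p_\lambda\mid z]+\mathrm{Cov}(\partial_\lambda\log p_\lambda,\ \partial_z\log p_\lambda\mid z).$$
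These derivatives of $\log p_\lambda$ are polynomially bounded in $\|z\|$ and $\|\Psi(v)\|$, which also justifies differentiating under the integral. So the derivatives of $\log q_\lambda$ are polynomially bounded in $\|z\|$. The mean value theorem on the convex set $\Lambda$ finishes the proof. ∎

Together with Assumption 1, this lemma justifies the differentiations under expectations below. It also shows that $F$ is continuous, so a minimizer exists, and that $Z$ is compact.

### C.2 Proof of Theorem 1

Let $\zeta=\log(d\rho_{\theta^*}/d\rho_\theta)$, so that $\zeta(v)=\langle\theta^*-\theta,S(v)\rangle+\text{const}$. Write $\lambda_s=(\theta_s,\eta_s)$. The measure $e^{s\zeta}\rho_\theta$ equals $\omega(s)\rho_{\theta_s}$.

For a $C^1$ function $f$ with $f$ and $\nabla f$ of polynomial growth, define
$$\Phi(s)=\iint e^{s\zeta(v)}f\big(\Psi(v)\eta_s+u\big)\,\varphi(u)\,du\,\rho_\theta(dv).$$
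Then $\Phi(0)=\mathbb E_{q_\lambda}f$, $\ \Phi(1)=\mathbb E_{q_{\lambda^*}}f$, and
$$\Phi'(s)=\omega(s)\,\mathbb E_{p_{\lambda_s}}\big[\zeta(v)f(z)+\langle\Psi(v)(\eta^*-\eta),\nabla f(z)\rangle\big].$$
Integrating over $s\in[0,1]$ gives
$$\mathbb E_{q_{\lambda^*}}f-\mathbb E_{q_\lambda}f=\bar\omega\,\mathbb E_{\bar p}\big[\zeta f+\langle\eta^*-\eta,\Psi^\top\nabla f\rangle\big].\tag{4}$$

Taking $f=1$ shows that $\mathbb E_{\bar p}\zeta=0$. For general $f$, it follows that
$$\mathbb E_{\bar p}[\zeta f]=\mathrm{Cov}_{\bar p}(\zeta,f)=\langle\theta^*-\theta,\mathrm{Cov}_{\bar p}(S,f)\rangle .$$

Now take $f=h_\lambda$. Under $Q$ the samples are independent with law $\bar p$, so
$$\mathbb E_Qg_\theta=\mathrm{Cov}_{\bar p}(S,h_\lambda),\qquad \mathbb E_Qg_\eta=\mathbb E_{\bar p}\Psi^\top\nabla h_\lambda .$$
If $\Lambda$ fixes $\theta$, then $\zeta=0$ and the first block is not needed. Thus (4) reads
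$$\bar\omega\,\mathbb E_Q\langle g(\lambda),\lambda-\lambda^*\rangle=\mathbb E_{q_\lambda}h_\lambda-\mathbb E_{q_{\lambda^*}}h_\lambda .$$
The first term on the right is $F(\lambda)$. Splitting $h_\lambda=\log(q_{\lambda^*}/\pi)-\log(q_{\lambda^*}/q_\lambda)$ shows that the second is $F(\lambda^*)-\mathrm{KL}(q_{\lambda^*}\|q_\lambda)$. This proves the identity.

For $\lambda^*\in Z$ the numerator is nonnegative, and $\bar\omega\le1$ gives the inequality. ∎

### C.3 Proof of Lemma 1

**Cost.** The Hessian of the log-normalizer of $\rho_\theta$ is $\mathrm{Cov}(S)\preceq I$. Hence $\mathrm{KL}(\rho_{\theta'}\|\rho_\theta)\le\frac12\|\theta'-\theta\|^2$. Since $\mathbb E_\varphi\nabla\log\varphi=0$, smoothness gives
$$\mathrm{KL}\big(\varphi(\cdot-x)\|\varphi(\cdot-y)\big)\le\tfrac L2\|x-y\|^2 .$$
By the chain rule,
$$\mathrm{KL}(p_{\lambda'}\|p_\lambda)\le\tfrac12\|\theta'-\theta\|^2+\tfrac L2\,\mathbb E_{\rho_{\theta'}}\|\Psi(\eta'-\eta)\|^2\le H\|\lambda'-\lambda\|^2 .$$
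As $\bar p$ is a mixture of the $p_{\lambda_s}$, convexity gives $\mathrm{KL}(\bar p\|p_\lambda)\le HD(\lambda)$. Taking $B$ independent copies multiplies this by $B$.

**Variance.** Jensen's inequality gives $\mathbb E_Q\|g_\eta\|^2\le\mathbb E_{\bar p}\|\Psi^\top\nabla h_\lambda\|^2$. The block $g_\theta$ is an average over pairs of vectors of norm at most $|h_\lambda(z_i)-h_\lambda(z_j)|$. Hence $\mathbb E_Q\|g_\theta\|^2\le2\,\mathrm{Var}_{\bar p}h_\lambda\le 2\,\mathbb E_{\bar p}h_\lambda^2$. Therefore
$$\mathbb E_Q\|g\|^2\le\|h_\lambda\|_\Lambda^2\le2\|\log(q_\lambda/q_*)\|_\Lambda^2+2\|\log(q_*/\pi)\|_\Lambda^2 .$$
Lemma 2 with $\lambda'=\lambda^*$ bounds the first term by $\alpha D(\lambda)$. The second is finite by Lemma 2 and Assumption 1. ∎

### C.4 Proof of Proposition 1

**Linear independence.** Let $N_1,\dots,N_n$ be distinct Gaussian densities and $J_1,\dots,J_n$ polynomials with $\sum_kJ_kN_k=0$. We claim that every $J_k$ is zero.

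Write $N_k\propto e^{E_k}$, where the $E_k$ are distinct quadratic polynomials without constant term. For a generic $x\in\mathbb R^d$, the polynomials $t\mapsto E_k(tx)$ are distinct, and $t\mapsto J_k(tx)$ is nonzero whenever $J_k$ is. As $t\to\infty$, the differences of the exponents diverge at least linearly. If some $J_k$ were nonzero, one term would dominate the sum, a contradiction.

In particular, $q_\lambda=q_*$ determines the weights, means, and covariances up to permutation. These determine $\theta$ and the $C_k$, so $Z$ is finite.

**Growth.** By Pinsker's inequality, it suffices to show $\|q_\lambda-q_*\|_{L^1}\ge c\sqrt{D(\lambda)}$. Suppose the ratio tends to zero along a sequence $\lambda_n\notin Z$. After passing to a subsequence, $\lambda_n\to\bar\lambda\in Z$ and $(\lambda_n-\bar\lambda)/\|\lambda_n-\bar\lambda\|$ tends to a unit vector $(\dot\theta,\dot m,\dot C)$.

By Fatou's lemma, the derivative of $q_\lambda$ at $\bar\lambda$ in this direction vanishes. That derivative is $\sum_kJ_kN_k$, where, with $y_k=\Sigma_k^{-1}(z-m_k)$,
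$$J_k=\dot w_k+w_k\Big(\dot m_k^\top y_k+\tfrac12y_k^\top\dot\Sigma_ky_k-\tfrac12\mathrm{tr}(\Sigma_k^{-1}\dot\Sigma_k)\Big).$$
So $\dot\Sigma_k=0$, $\dot m_k=0$, and $\dot w_k=0$ for all $k$. Since $\sum_k\dot\theta_k=0$, we get $\dot\theta=0$.

It remains to use $\dot C_kC_k^\top+C_k\dot C_k^\top=0$. Let $U$ be the first $r$ rows of $C_k$ and $V$ the remaining rows. The top-left block shows that $U^{-1}\dot U$ is skew-symmetric. It is also lower triangular, so $\dot U=0$. The bottom-left block then gives $\dot VU^\top=0$, so $\dot V=0$. The direction is therefore zero, a contradiction. ∎

### C.5 Proof of Theorem 2

**One step.** Fix $\lambda$. Write $D=D(\lambda)$, and let $D'$ be the value after one step. Projection is nonexpansive, so $D'\le\|\lambda-\lambda^*-\gamma g\|^2$. Since $\gamma\alpha\le\mu$,
$$\mathbb E_QD'\le(1-2\gamma\mu+\gamma^2\alpha)D+\gamma^2\beta\le(1-\gamma\mu)D+\gamma^2\beta .$$
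For bounded $X$, Jensen's inequality gives the Gibbs variational inequality
$$\mathbb E_{P}\,e^X\ge\mathbb E_Q\,e^{X-\log(dQ/dP)}\ge\exp\big(\mathbb E_QX-\mathrm{KL}(Q\|P)\big).\tag{5}$$
Take $X=-bD'$ with $b>0$. Under the *true* sampling law,
$$\mathbb E\,e^{-bD'}\ge\exp\Big(-\big[b(1-\gamma\mu)+\chi\big]D-b\gamma^2\beta\Big).\tag{6}$$
This holds at every $\lambda\in\Lambda$, and $Q$ is not used again. Note that $\chi\le b\gamma\mu/2$ whenever $b\ge a$.

**Proof of (i).** Suppose $D>\epsilon$, so that $\gamma^2\beta\le\gamma\mu D/4$. With $\kappa=\gamma\mu/4$, inequality (6) gives
$$\mathbb E[1-e^{-bD'}]\le1-e^{-b(1-\kappa)D}\qquad\text{for all }b\ge a .$$
Put $b_1=\max(a,1/\epsilon)$ and define the concave function
$$V(x)=e^{aR^2}(1-e^{-ax})+\int_a^{b_1}(1-e^{-bx})\frac{db}b .$$
Then $\mathbb EV(D')\le V((1-\kappa)D)\le V(D)-\kappa DV'(D)$. For $\epsilon\le x\le R^2$,
$$xV'(x)=ax\,e^{a(R^2-x)}+e^{-ax}-e^{-b_1x}\ge ax+e^{-ax}-e^{-1}\ge1-e^{-1}.$$
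So $V(D_t)$ decreases in conditional expectation by at least $\kappa(1-e^{-1})\ge\gamma\mu/7$ per step until $D_t\le\epsilon$. Since $0\le V\le e^{aR^2}+\log_+(1/(a\epsilon))$, optional stopping proves (i).

**Proof of (ii).** From now on $\beta=0$. For $\vartheta>0$, set
$$b_t=\frac\chi{\gamma\mu}+\vartheta(1-\gamma\mu)^{-t}.$$
Then $b_{t+1}(1-\gamma\mu)+\chi=b_t$. By (6), $M_t=e^{-b_tD_t}$ is a submartingale with values in $[0,1]$ for the natural filtration $(\mathcal F_t)$. It converges almost surely to a limit $M_\infty$.

Let $\mathcal E$ be the event in (ii). Outside $\mathcal E$ we have $M_\infty=0$. Hence, for every $n$,
$$\mathbb P(\mathcal E\mid\mathcal F_n)\ge\mathbb E[M_\infty\mid\mathcal F_n]\ge e^{-b_nR^2}.$$
Letting $\vartheta\downarrow0$ gives $\mathbb P(\mathcal E\mid\mathcal F_n)\ge e^{-\chi R^2/(\gamma\mu)}$, a positive bound independent of $n$. By Lévy's zero–one law, the left side converges to $\mathbf 1_{\mathcal E}$. Thus $\mathbb P(\mathcal E)=1$.

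**Proof of (iii).** Let $W(x)=1-e^{-ax}$. By (6), concavity, and $ax\ge W(x)$,
$$\mathbb EW(D')\le W\big((1-\tfrac{\gamma\mu}2)D\big)\le W(D)-\tfrac{\gamma\mu}2\,aD\,e^{-aD}\le\big(1-\tfrac{\gamma\mu}2e^{-aR^2}\big)W(D).$$
Iterate, and use $x\le R^2W(x)/W(R^2)$ on $[0,R^2]$ together with $W(D_0)\le W(R^2)$.

**Proof of (iv).** Let $\tau$ be the first time that $D_t\le\delta\epsilon/4$. Part (i) holds for every starting point. Markov's inequality and the Markov property therefore give
$$\mathbb P\big(\tau>n\lceil2T(\delta\epsilon/4)\rceil\big)\le2^{-n}.$$
This is at most $\delta/2$ for $n=\lceil\log_2(2/\delta)\rceil$.

Since $1/\epsilon\ge a$, inequality (6) shows that $1-e^{-D_t/\epsilon}$ is a nonnegative supermartingale. It is at most $\delta/4$ at time $\tau$. By the maximal inequality, $D_t$ exceeds $\epsilon$ after $\tau$ with probability at most $(\delta/4)/(1-e^{-1})\le\delta/2$. ∎

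### C.6 Proof of Proposition 2

**Near $Z$.** Take $Q=P_\lambda$. The function $F$ is smooth and nonnegative on the whole ambient parameter space, and it vanishes on $Z$. So $\nabla F=0$ on $Z$. Taylor expansion at a nearest $\lambda^*$ and Proposition 1 give
$$\mathbb E\langle g_{\mathrm{str}},\lambda-\lambda^*\rangle=\langle\nabla F(\lambda),\lambda-\lambda^*\rangle=2F(\lambda)+O(D^{3/2})\ge\mu D$$
whenever $D=D(\lambda)\le d_0$, for some $d_0>0$. Lemma 2 gives $\mathbb E\|g_{\mathrm{str}}\|^2\le cD$.

**Some sample points toward the optimum.** Let $\lambda\notin Z$ and $\lambda^*\in Z$, and write $\lambda^*-\lambda=(\dot\theta,\dot m,\dot C)$. Put $f=-h_\lambda$, which is not constant. Let $b=(b_k)$ be the derivative of $w$ at $\theta$ in the direction $\dot\theta$, so that $\sum_kb_k=0$. Then
$$\langle g_{\mathrm{str}},\lambda-\lambda^*\rangle=\sum_k\Big[w_k\langle\dot m_k+\dot C_k\xi_k,\nabla f(z_k)\rangle+b_kf(z_k)\Big].$$
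The pairs $(\xi_k,z_k)$ range independently over $\mathbb R^r\times\mathbb R^d$. Let $s_k\in(-\infty,\infty]$ be the supremum of the $k$th bracket. We claim that $\sum_ks_k>0$.

*Case $b=0$.* Since $\sum_k\dot\theta_k=0$, we have $\dot\theta=0$. Let $N_k$ and $N_k^*$ be the $k$th components at $\lambda$ and $\lambda^*$. Integrating $\nabla f$ along the segment from $z_k$ to $z_k+\dot m_k+\dot C_k\xi_k$ and averaging gives $s_k\ge w_k(\mathbb E_{N_k^*}f-\mathbb E_{N_k}f)$. Hence
$$\sum_ks_k\ge\mathrm{KL}(\pi\|q_\lambda)+\mathrm{KL}(q_\lambda\|\pi)>0 .$$

*Case $b\ne0$.* Fix $z$, take $\xi_k=0$, and put $y(t)=f(z+tw_k\dot m_k)$. This function has polynomial growth and satisfies $y'+b_ky\le s_k$. If $b_k\ne0$, multiply by $e^{b_kt}$ and integrate over the half-line on which this factor decays. The result is $b_ky(0)\le s_k$, so
$$s_k\ge\sup_z\,b_kf(z).\tag{7}$$

Suppose some $j$ has $b_j=0$ and $s_j<0$. Then $y'\le s_j<0$ along a line, so $f$ is unbounded above and below. By (7), $\sum_ks_k=\infty$.

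Otherwise (7) holds for every $k$, and
$$\sum_ks_k\ge\Big(\sum_k\max(b_k,0)\Big)(\sup f-\inf f)>0 .$$
This proves the claim.

**Away from $Z$.** The pairs $(\lambda,\lambda^*)\in\Lambda\times Z$ with $D(\lambda)\ge d_0$ form a compact set. By the claim and continuity, each pair has a neighborhood and a ball of noise values $(\xi_k,u_k)_k$ on which $g_{\mathrm{str}}$ is bounded and $\langle g_{\mathrm{str}},\lambda-\lambda^*\rangle$ is bounded below by a positive constant.

Let $Q$ be the Gaussian noise law conditioned on this ball. Its relative entropy is minus the logarithm of the ball's probability, which is finite. A finite subcover makes all three bounds uniform. Since $d_0\le D(\lambda)\le R^2$, they take the form required in Definition 4 with $\beta=0$. ∎

### C.7 Proof of Theorem 3

Suppose $F(\lambda)>F_*+\epsilon$. Theorem 1 and Lemma 1 give
$$\mathbb E_QD'\le D-2\gamma\epsilon+\gamma^2(\alpha R^2+\beta)\le D-\gamma\epsilon .$$
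Apply (5) to $X=-bD'$ with $b=2\chi R^2/(\gamma\epsilon)$:
$$\mathbb E\,e^{-bD'}\ge e^{-bD+2\chi R^2-\chi D}\ge e^{-bD}e^{\chi R^2}\ge e^{-bD}+\chi R^2e^{-bR^2}.$$
The process $e^{-bD_t}$ lies in $[0,1]$, and it gains at least $\chi R^2e^{-bR^2}$ in conditional expectation at each step before the hitting time. Optional stopping gives the bound. ∎

### C.8 Proof of Theorem 4

**Gradient bounds.** The sample is $z=m_k+u$, with $k$ uniform on $\{1,2\}$ and $u\sim\mathcal N(0,1)$. Let $\varrho_j$ be the conditional probability of component $j$ given $z$. If $x=|z-m_j|\ge|u|$, then $\varrho_j\le e^{-(x^2-u^2)/2}\le e^{-(x-|u|)^2/2}$. Therefore
$$\sum_j\varrho_j|z-m_j|\le1+|u| .$$
This bounds both $|\partial_z\log q_\lambda|$ and $|\partial_{m_j}\log q_\lambda|=\varrho_j|z-m_j|$. The two estimators are
$$g_j=\mathbf 1_{k=j}\big(\partial_z\log q_\lambda(z)+z-\Delta\tanh(\Delta z)\big),\qquad g_{\mathrm{std},j}=g_j+\varrho_j(z-m_j).$$
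For large $\Delta$, each is at most $4\Delta+3|u|$ in absolute value.

Suppose $k=j$ and $m_j$ lies in the strip $I=[\Delta/4,3\Delta/4]$. If $|u|\le\Delta/8$, then $\tanh(\Delta z)\ge7/8$. If $|u|>\Delta/8$, we use $\tanh\ge-1$. In both cases $z-\Delta\tanh(\Delta z)\le-\Delta/8+16|u|$. Thus, for $m_j\in I$,
$$g_j\le Y:=\mathbf 1_{k=j}\big(-\Delta/8+1+17|u|\big),\qquad g_{\mathrm{std},j}\le Y+1+|u|.\tag{8}$$

Since $\mathbb Ee^{x|u|}\le2e^{x^2/2}$, we have $\mathbb Ee^{sY}\le1$ for $s=c'\Delta$, where $c'$ is a small absolute constant and $\Delta$ is large. The variable $Y+1+|u|$ has negative mean and finite exponential moments, so it satisfies the same inequality for some $s=s(\Delta)>0$. By convexity, each inequality persists for all smaller positive $s$.

While both means are at least $\Delta/4$, the law $q_\lambda$ gives mass at most $0.1$ to $(-\infty,0)$, whereas $\pi$ gives it mass $1/2$. Pinsker's inequality then yields $F(\lambda)\ge1/4$. We say that the iterates *escape* when a mean first falls below $\Delta/4$.

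**Proof of (i).** The exact gradient is $\mathbb Eg$. By (8), a mean in $I$ increases. A mean above $I$ moves by at most $(4\Delta+3)/32\le\Delta/4$. So both means stay at least $\Delta/2$.

**Proof of (ii).** We treat both estimators at once. Suppose both means are at least $\Delta/2$ at time $t_0$. Let $E_{j,t}$ be the event that $m_j\ge\Delta/2$ at time $t$, and that it afterwards stays below $\Delta/2$ until it falls below $\Delta/4$. An escape during $(t_0,T]$ implies some $E_{j,t}$ with $t_0\le t<T$. Condition on the state at time $t$.

If $m_j(t)>3\Delta/4$, then $E_{j,t}$ requires a step longer than $\Delta/4$. This forces $|u|>\Delta/(24\gamma_t)$, which has probability at most $2e^{-\Delta^2/(1152\gamma_t^2)}$.

If $m_j(t)\in[\Delta/2,3\Delta/4]$, consider the process
$$\exp\big(s\,[m_j(t)-m_j(n)]/\gamma_t\big),\qquad n\ge t .$$
Stop it when $m_j$ leaves $I$, using the unprojected value at the exit step. Since $\gamma_n\le\gamma_t$, inequality (8) makes it a nonnegative supermartingale. So $E_{j,t}$ has probability at most $e^{-s\Delta/(4\gamma_t)}$.

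With $c_\Delta=\min(\Delta^2/1152,\ s\Delta/4)$, a union bound gives
$$\mathbb P(\text{escape during }(t_0,T])\le4\sum_{t_0\le t<T}e^{-c_\Delta/\gamma_t}.\tag{9}$$
For STL we have $c_\Delta\ge c\Delta^2$, and taking $t_0=0$ proves (ii).

**Proof of (iii).** First suppose $\sum_te^{-c_\Delta/\gamma_t}<\infty$. Choose $t_0$ so that the right side of (9) is at most $1/2$ for $T=\infty$.

With positive probability, each of the first $t_0$ steps samples the component with the smaller mean and has $u\in(-1,0)$. Such a step keeps both means at least $\Delta/2$. The sampled mean increases if it lies in $I$, by (8), and otherwise moves by at most $\Delta/4$. The other mean does not decrease, because $z$ lies below it. Hence the iterates never escape with positive probability, and then $F(\lambda_t)\ge1/4$ for all $t$.

Now suppose the series diverges. Then $\gamma_t\ge c_\Delta/(2\log t)$ along an infinite deterministic set of times. On $Z$, which consists of two points in the interior of $\Lambda$, we have $g_{\mathrm{std}}=\nabla_\lambda\log q_\lambda(z)$. For $u\in[1,2]$ this vector is nonzero and has norm at most $3$. By continuity, whenever $\lambda_t$ is close enough to $Z$, the event $u\in[1,2]$ implies
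$$c'\gamma_t\le\|\lambda_{t+1}-\lambda_t\|\le1 .$$
The two points of $Z$ are far apart, so this gives $\max(D_t,D_{t+1})\ge(c'\gamma_t/2)^2$.

By the Borel–Cantelli lemma, $u\in[1,2]$ occurs at infinitely many of these times almost surely. So almost surely $D_t$ is not $o(1/\log^2t)$. Proposition 1 gives $F(\lambda_t)\ge\mu D_t$, which completes the proof. ∎
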